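# A Short Proof of Asymptotic Normality for the Debiased Online-Forgetting Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** The debiased online-forgetting lasso (dOnFL) of Guo, Zhang and Zhang performs inference on a sliding window of data batches, using one nodewise lasso per batch. Its asymptotic normality was derived from error bounds for these nodewise regressions. We give a short proof in which their accuracy plays no role. It is enough that the stacked residual vector be long and have no dominant entry. The first property follows from one inner product, and the second from deleting one observation. The only substantial outside results used are the inequalities of Bernstein and Berry–Esseen. The proof gives every conclusion of the original theorem and needs no sparsity of the precision matrix.

*Key words and phrases:* Asymptotic normality, Data removal, Debiased lasso, Leave-one-out

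## 1. Introduction

When data may be stored only for a limited time, inference must be based on a moving window of recent batches. Guo, Zhang and Zhang (GZZ below) proposed dOnFL for sparse linear regression in this setting. It corrects the bias of the lasso as in Zhang and Zhang (2014), except that the nodewise residuals are computed separately on each batch. Theorem 1 of GZZ states that the resulting estimator is asymptotically normal at the parametric rate.

The usual route to such a result is to show that the nodewise lasso estimates a sparse population coefficient. It is taken by van de Geer et al. (2014) and Bühlmann and van de Geer (2015), and for streaming data by Han et al. (2021). The nodewise-type method of Voltarelli and Oliveira (2026) also assumes this sparsity. GZZ bound the errors of the batchwise and pooled nodewise estimators and combine the two bounds into their key lemma.

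Some offline results avoid this sparsity. Zhang and Zhang (2014, Proposition 1) control the bias factor under a sparse-recovery hypothesis on the design. Javanmard and Montanari (2014) replace the nodewise lasso by another convex program, and add a sup-norm constraint to handle non-Gaussian errors. The closest work in spirit is that of Shinkyu and Sueishi (2022), who bound the nodewise residual from below without proving consistency. They assume Gaussian errors, general position, and sparse eigenvalue conditions, which they verify for Gaussian designs whose dimension is at most proportional to the sample size. None of these results covers dOnFL under the assumptions of GZZ.

This paper makes three contributions. First, we remove the estimation theory of the nodewise lasso from the proof. No nodewise error bound, pooled nodewise estimator or union bound over batches appears. Second, we use no restricted eigenvalue theorem for random matrices, since one entrywise concentration bound suffices throughout. Third, the result is stronger: the precision matrix may be dense, and the nodewise penalties may have any positive constant. A single argument covers bounded and growing dimension, and bounded and growing windows.

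Several ingredients are borrowed. The error decomposition and the use of the optimality conditions come from Zhang and Zhang (2014). Javanmard and Montanari (2014) observed that the population precision matrix approximately inverts the Gram matrix regardless of sparsity. Comparing objectives with and without one observation is a standard stability argument (Bousquet and Elisseeff, 2002); for leave-one-out methods in regression see El Karoui et al. (2013) and Han and Shen (2022). Our lasso bound adapts Bickel et al. (2009) and van de Geer and Bühlmann (2009). To our knowledge, the new part is Lemma 1, in particular the observation that a crude, diverging bound on the nodewise coefficients suffices for the central limit theorem.

Section 2 recalls the estimator, Section 3 states the results, and Section 4 concludes. Appendices A and B contain the complete proof. Appendix C shows that the customary lower bound on the main penalty cannot be omitted.

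### 1.1 Notations

Limits are taken as the window sample size $N\to\infty$. The dimension $p\ge2$, the batches, the distributions and the coordinate $r$ may depend on $N$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the constants in the hypotheses.

We write $e_r$ for a coordinate vector, $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $\Phi$ for the standard normal distribution function. Put
$$\ell_n=\sqrt{(\log p)/n}.$$
For a random variable $Y$ and a number $t>0$, the notation $Y\preceq t$ means that $\mathbb E|Y|^q\le C_q t^q$ for every $q\ge1$. By the Minkowski and Hölder inequalities, such bounds can be added, multiplied and raised to positive powers without any independence.

## 2. Online-Forgetting Process for lasso

### 2.1 Parameter Estimation

The window contains $T=b-a+1$ batches
$$y^{(j)}=X^{(j)}\beta_0+\epsilon^{(j)},\qquad X^{(j)}\in\mathbb R^{n_j\times p},\qquad a\le j\le b.$$
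Sums over $j$ run over this window. Let $N=\sum_j n_j$ and $s_0=\|\beta_0\|_0$. Dropping the superscript $(j)$ means stacking the batches, so $y=X\beta_0+\epsilon$. The initial estimator is any measurable choice of
$$\hat\beta\in\arg\min_\beta\Big\{\frac1{2N}\|y-X\beta\|_2^2+\lambda\|\beta\|_1\Big\}.\tag{2.1}$$

### 2.2 Bias-correction

Fix $r$. Let $x^{(j)}$ be the $r$-th column of $X^{(j)}$, and let $W^{(j)}$ consist of the other columns. On each batch compute
$$\hat\gamma^{(j)}\in\arg\min_\gamma\Big\{\frac1{2n_j}\|x^{(j)}-W^{(j)}\gamma\|_2^2+\lambda_j\|\gamma\|_1\Big\},\qquad \hat z^{(j)}=x^{(j)}-W^{(j)}\hat\gamma^{(j)}.\tag{2.2}$$
By optimality, $(W^{(j)})^\top\hat z^{(j)}/(n_j\lambda_j)$ is a subgradient of $\|\cdot\|_1$ at $\hat\gamma^{(j)}$. Hence
$$\|(W^{(j)})^\top\hat z^{(j)}\|_\infty\le n_j\lambda_j,\qquad (x^{(j)})^\top\hat z^{(j)}=\|\hat z^{(j)}\|_2^2+n_j\lambda_j\|\hat\gamma^{(j)}\|_1.\tag{2.3}$$
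In stacked form, the estimator and the scale factor in equations (2.8) and (2.13) of GZZ are
$$\hat\beta_{de,r}=\hat\beta_r+\frac{\hat z^\top(y-X\hat\beta)}{\hat z^\top x},\qquad \hat\tau_r=\frac{\|\hat z\|_2}{\hat z^\top x}.\tag{2.4}$$
They may be defined arbitrarily when $\hat z=0$. By Lemma 1 below, the probability of this event tends to zero.

## 3. Asymptotic Normality

We use the model assumptions of GZZ, with the constants named.

**Assumption 1.** *For fixed positive constants $K,\kappa,M,\sigma$:*

*(i) The rows of $X$ are i.i.d. copies of a vector $\xi$ with $\mathbb E\xi\xi^\top=\Sigma$ and $\|\xi^\top v\|_{\psi_2}\le K(v^\top\Sigma v)^{1/2}$ for all $v$.*

*(ii) The smallest eigenvalue of $\Sigma$ is at least $\kappa$.*

*(iii) $\max_k\Sigma_{kk}\le M$.*

*(iv) The errors are i.i.d. and independent of $X$, with mean zero, variance $\sigma^2$ and sub-Gaussian norm at most $K$.*

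The other common definition of a sub-Gaussian vector, $\|\xi^\top v\|_{\psi_2}\lesssim\|v\|_2$, implies the one in (i) because of (ii). For centred rows $\Sigma$ is the covariance matrix, but centring is not used.

The following lemma and (2.3) contain all that we need to know about the nodewise regressions.

**Lemma 1.** *Let Assumption 1 hold and let $T=o(N)$. Suppose that $n_j\ge c_0\log p$ for a constant $c_0>0$ and that $\lambda_j\asymp\ell_{n_j}$, uniformly in $j$. Then:*

*(a) $\|\hat z\|_\infty=o_p(\sqrt N)$.*

*(b) There are constants $c,C>0$ such that, with probability tending to one,*
$$c\sqrt N\le\|\hat z\|_2\le\hat\tau_r^{-1}\le C\sqrt N.$$

Part (b) controls the bias, and the two parts together give the normal limit. Below, $A=A(K,\kappa,M,c_0)$ is the constant of Lemma B.1.

**Theorem 1.** *Under the hypotheses of Lemma 1, suppose that $2A\ell_N\le\lambda\lesssim\ell_N$ and*
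$$\frac{s_0\log p\,\sum_j\sqrt{n_j}}{N}\to0.\tag{3.1}$$
*Then, for each $r$, we have $\hat\tau_r^{-1}\asymp\sqrt N$ with probability tending to one, and*
$$\hat\tau_r^{-1}(\hat\beta_{de,r}-\beta_{0,r})=w+\Delta,\qquad w\sim\mathcal N(0,\sigma^2),\quad\Delta=o_p(1).$$
*In particular, $\hat\tau_r^{-1}(\hat\beta_{de,r}-\beta_{0,r})\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

For Gaussian errors, $w=\hat z^\top\epsilon/\|\hat z\|_2$. For other errors this ratio is in general only asymptotically normal. The exactly normal $w$ is then an $o_p(1)$ modification of it, constructed with one auxiliary uniform variable.

**Remark 1.** Theorem 1 contains Theorem 1 of GZZ. With $s_r=\#\{k\ge r:(\Sigma^{-1})_{rk}\ne0\}$, their hypotheses include
$$n_j\gtrsim s_r\log p,\qquad \frac{s_0s_r\log p\sum_j\sqrt{n_j}}{N}\to0,\qquad\frac{(T-1)s_r^2\log p}{N}\to0.$$
Since $s_r\ge1$, these imply $n_j\gtrsim\log p$, condition (3.1) and $T=o(N)$, respectively. When $s_0\ge1$, condition (3.1) itself implies $T=o(N)$, so their third condition is redundant.

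**Remark 2.** GZZ write $\lambda\asymp\ell_N$ for the penalty in (2.1). As usual in lasso theory, we take this to mean that the constant is large enough. This reading is necessary: Appendix C shows that the conclusion can fail for a small constant.

## 4. Conclusion

The normal limit of dOnFL rests on two properties of its residual vector, both of which hold whether or not the nodewise regressions are consistent. Proving them directly shortens the argument and removes the sparsity condition on $\Sigma^{-1}$. Like the theorem of GZZ, our result gives the order of $\hat\tau_r$ and not the limit of $N\hat\tau_r^2$. It would be interesting to identify this limit for dense precision matrices.

## Appendix A. Main Proofs

For an $n\times p$ matrix $Z$, put $D(Z)=\|Z^\top Z/n-\Sigma\|_{\max}$. Every $v\in\mathbb R^p$ satisfies
$$\kappa\|v\|_2^2\le v^\top\Sigma v\le\|Zv\|_2^2/n+D(Z)\|v\|_1^2.\tag{A.1}$$
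We use two routine lemmas, proved in Appendix B. Lemma B.1 says that each maximum of centred averages occurring below is $\preceq\ell_n$, and exceeds $A\ell_n$ with probability at most $2p^{-2}$. Lemma B.2 gives the $\ell_1$ rate of $\hat\beta$.

### Proof of Lemma 1

**(a)** Fix a batch $j$ and write $n=n_j$. Note that $n^{-1/2}\lesssim\ell_n\lesssim1$. On the hyperplane $\{v:v_r=1\}$ define
$$F_Z(v)=\|Zv\|_2^2/n+2\lambda_j\|v\|_1.$$
By (2.2), the vector $\hat v$ with $\hat v_r=1$ and $\hat v_{-r}=-\hat\gamma^{(j)}$ minimizes $F_{X^{(j)}}$, and $\hat z^{(j)}=X^{(j)}\hat v$.

Let $\xi^\top$ be one row of $X^{(j)}$, and obtain $\tilde X$ by replacing that row with zero. Let $\tilde v$ be the minimizer of $F_{\tilde X}$ of least Euclidean norm. It is independent of $\xi$.

Let $(Z,v)$ be either $(X^{(j)},\hat v)$ or $(\tilde X,\tilde v)$. Lemma B.1 gives $D(Z)\preceq\ell_n$; in the second case the zero row adds at most $M/n\lesssim\ell_n$. Comparison with $e_r$ yields
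$$F_Z(v)\le F_Z(e_r)\le M+D(Z)+2\lambda_j\preceq1.$$
Thus $\|Zv\|_2^2/n\preceq1$ and $\|v\|_1\preceq1/\ell_n$. By (A.1),
$$\kappa\|v\|_2^2\le v^\top\Sigma v\preceq1+\ell_n\cdot\ell_n^{-2}\lesssim\sqrt n.\tag{A.2}$$

The optimality of $\hat v$ and $\tilde v$ gives
$$\frac{(\xi^\top\hat v)^2}{n}=F_{X^{(j)}}(\hat v)-F_{\tilde X}(\hat v)\le F_{X^{(j)}}(\tilde v)-F_{\tilde X}(\tilde v)=\frac{(\xi^\top\tilde v)^2}{n}.$$
Conditioning on $\tilde v$ and using Assumption 1(i) and (A.2), we get
$$\mathbb E(\xi^\top\hat v)^6\le\mathbb E(\xi^\top\tilde v)^6\lesssim\mathbb E(\tilde v^\top\Sigma\tilde v)^3\lesssim n^{3/2}\le N^{3/2}.$$
Each of the $N$ entries of $\hat z$ has the form $\xi^\top\hat v$. Therefore $\mathbb E\|\hat z\|_\infty^6\lesssim N^{5/2}=o(N^3)$, and (a) follows from Markov's inequality.

**(b)** Put $u=X\Sigma^{-1}e_r$. Then $\mathbb E(u_i\xi_i)=e_r$ for each row $\xi_i^\top$ of $X$, so Lemma B.1 applies to $m_j=\|(W^{(j)})^\top u^{(j)}\|_\infty/n_j$. Take the inner product of $x^{(j)}=\hat z^{(j)}+W^{(j)}\hat\gamma^{(j)}$ with $u^{(j)}$ and sum over $j$:
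$$u^\top x\le u^\top\hat z+\sum_j n_jm_j\|\hat\gamma^{(j)}\|_1.\tag{A.3}$$
Choose a constant $B$ with $A\ell_{n_j}\le B\lambda_j$ for all $j$. By the identity in (2.3), the $j$-th summand is at most $B(x^{(j)})^\top\hat z^{(j)}+\rho_j$, where
$$\rho_j=n_jm_j\sqrt p\,\|\hat\gamma^{(j)}\|_2\,\mathbf 1\{m_j>A\ell_{n_j}\}.$$
By (A.2), $\|\hat\gamma^{(j)}\|_2\preceq n_j^{1/4}$. The Cauchy–Schwarz inequality and Lemma B.1 then give
$$\mathbb E\rho_j\lesssim n_j\,\ell_{n_j}\sqrt p\;n_j^{1/4}\,p^{-1}\le n_j^{3/4}.$$
Since $\sum_jn_j^{3/4}\le T^{1/4}N^{3/4}=o(N)$, inequality (A.3) becomes
$$u^\top x\le(\|u\|_2+B\|x\|_2)\,\|\hat z\|_2+o_p(N).$$

The pairs $(u_i,x_i)$ are i.i.d. with bounded fourth moments, and $\mathbb Eu_ix_i=1$. By Chebyshev's inequality, $u^\top x=N+o_p(N)$, and $\|u\|_2,\|x\|_2\le C\sqrt N$ with probability tending to one. Hence $\|\hat z\|_2\ge c\sqrt N$ with probability tending to one. Finally, (2.3) gives $\|\hat z\|_2^2\le\hat z^\top x\le\|\hat z\|_2\|x\|_2$, that is, $\|\hat z\|_2\le\hat\tau_r^{-1}\le\|x\|_2$. ∎

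### Proof of Theorem 1

The order of $\hat\tau_r^{-1}$ is given by Lemma 1(b). Put $s=s_0+1/p$, which also covers the case $\beta_0=0$. Since $\sqrt N\le\sum_j\sqrt{n_j}\le\sqrt{TN}$, condition (3.1) and $T=o(N)$ imply
$$\delta_N:=\frac{s\log p\sum_j\sqrt{n_j}}N\to0,\qquad s\ell_N\lesssim\delta_N\to0.$$

Let $h=\hat\beta-\beta_0$ and $\omega=\hat z/\|\hat z\|_2$, with $\omega$ a fixed unit vector if $\hat z=0$. When $\hat z\neq0$, substituting $y-X\hat\beta=\epsilon-xh_r-Wh_{-r}$ in (2.4) gives
$$\hat\tau_r^{-1}(\hat\beta_{de,r}-\beta_{0,r})=\omega^\top\epsilon-\omega^\top Wh_{-r}.$$
By (2.3), Lemma 1(b) and Lemma B.2,
$$|\omega^\top Wh_{-r}|\le\frac{\sum_jn_j\lambda_j}{\|\hat z\|_2}\,\|h\|_1=O_p\Big(\frac{\sqrt{\log p}\sum_j\sqrt{n_j}}{\sqrt N}\,s\ell_N\Big)=O_p(\delta_N)=o_p(1).$$
The unit vector $\omega$ depends only on $X$. For Gaussian errors, taking $w=\omega^\top\epsilon$ therefore finishes the proof.

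For general errors we use the Berry–Esseen inequality (Feller, 1971, Section XVI.5). It states that independent centred variables $Y_i$ with $\sum_i\mathbb EY_i^2=1$ satisfy $\sup_t|\mathbb P(\sum_iY_i\le t)-\Phi(t)|\le6\sum_i\mathbb E|Y_i|^3$. Apply it conditionally on $X$ to $Y=\omega^\top\epsilon/\sigma$. By Lemma 1,
$$\sup_t|\mathbb P(Y\le t\mid X)-\Phi(t)|\lesssim\sum_i|\omega_i|^3\le\|\omega\|_\infty=o_p(1).$$
The left side is at most one. Taking expectations shows that the distribution function $H$ of $Y$ satisfies $\|H-\Phi\|_\infty\to0$. This proves the convergence in distribution.

To obtain an exactly normal leading term, let $V$ be an independent uniform variable on $(0,1)$. The randomized probability integral transform $U=(1-V)H(Y-)+VH(Y)$ is uniform, so $w=\sigma\Phi^{-1}(U)\sim\mathcal N(0,\sigma^2)$. Moreover, $|U-\Phi(Y)|\le\|H-\Phi\|_\infty\to0$. Since $\Phi^{-1}$ is uniformly continuous on compact subsets of $(0,1)$, we have $\omega^\top\epsilon-w=o_p(1)$. Absorb this difference into $\Delta$. ∎

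## Appendix B. Technical Lemmas

Under Assumption 1, the entries of $X$, $\epsilon$ and $X\Sigma^{-1}e_r$ have sub-Gaussian norm at most $L=K\max(1,M^{1/2},\kappa^{-1/2})$.

**Lemma B.1.** *Let $n\ge c_0\log p$. Let $m$ be the maximum of at most $p^2$ variables of the form*
$$\Big|\frac1n\sum_i(U_iV_i-\mathbb EU_iV_i)\Big|,$$
*where each sum involves at most $n$ independent pairs $(U_i,V_i)$ with $\|U_i\|_{\psi_2},\|V_i\|_{\psi_2}\le L$. Then $m\preceq\ell_n$, and $\mathbb P(m>A\ell_n)\le2p^{-2}$ for a constant $A=A(L,c_0)$.*

*Proof.* The centred products are sub-exponential. By Bernstein's inequality (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1), each displayed variable exceeds $\delta>0$ with probability at most $2\exp\{-c_1n\min(\delta^2,\delta)\}$, where $c_1=c_1(L)>0$. Choose $A\ge1$ with $c_1A\min(1,\sqrt{c_0})\ge4$. For $t\ge1$, a union bound with $\delta=tA\ell_n$ gives
$$\mathbb P(m>tA\ell_n)\le2p^{2-4t}\le2p^{-2t}\le2\cdot4^{-t}.$$
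Take $t=1$ for the probability bound, and integrate in $t$ for the moments. ∎

**Lemma B.2.** *Let Assumption 1 hold, with $N\ge c_0\log p$ and $2A\ell_N\le\lambda\lesssim\ell_N$. If $s=s_0+1/p$ satisfies $s\ell_N\to0$, then $\|\hat\beta-\beta_0\|_1=O_p(s\ell_N)$.*

*Proof.* Let $h=\hat\beta-\beta_0$, let $S$ be the support of $\beta_0$, and put $m=\|X^\top\epsilon\|_\infty/N$. Comparing $\hat\beta$ with $\beta_0$ in (2.1) gives
$$\frac{\|Xh\|_2^2}{2N}\le m\|h\|_1+\lambda(\|h_S\|_1-\|h_{S^c}\|_1).\tag{B.1}$$
Put $R=\|h\|_1^2/\|h\|_2^2$, with $R=0$ if $h=0$. Always $R\le p$. If $m\le\lambda/2$, then (B.1) gives $\|h\|_1\le4\|h_S\|_1$, so $R\le16s_0$. By Lemma B.1, $\mathbb ER\le16s_0+2/p$, and hence $R=O_p(s)$.

Multiplying (A.1) by $R$ and using (B.1),
$$\kappa\|h\|_1^2\le2R(m+\lambda)\|h\|_1+R\,D(X)\|h\|_1^2.$$
Lemma B.1 gives $R\,D(X)=O_p(s\ell_N)=o_p(1)$. Thus, with probability tending to one, $\|h\|_1\le4R(m+\lambda)/\kappa$, and the right side is $O_p(s\ell_N)$. ∎

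## Appendix C. The Constant in the Main Penalty

This example supports Remark 2 and is not used in the proof. Take $T=1$, $p=N^2$, $\beta_0=e_1$ and $r=2$, and let all entries of $X$ and $\epsilon$ be independent standard normal. Use $\lambda=\ell_N/4$ and the nodewise penalty $A\ell_N$. All rate conditions of GZZ hold. By Lemma B.1, with probability tending to one, zero solves (2.2) and $\hat z=x$.

For a design with a joint density, the lasso solution is almost surely unique and has at most $N$ nonzero entries (Tibshirani, 2013, Lemma 4). Symmetry among the columns $2,\dots,p$ therefore gives $\mathbb P(\hat\beta_r\ne0)\le N/(p-1)$.

Let $g$ be the residual of the lasso of $y$ on $W$ with penalty $\lambda$. It is independent of $x$, so $x^\top g=\|g\|_2G$ with $G$ standard normal and independent of $g$. On $\{\hat\beta_r=0\}$ we have $y-X\hat\beta=g$, and optimality forces $|x^\top g|\le N\lambda$. Consequently,
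$$\mathbb P\big(\|g\|_2>\sqrt N/2\big)\;\mathbb P\big(|G|>\sqrt{\log p}/2\big)\le\frac N{p-1}=O(p^{-1/2}).$$
The second factor is $p^{-1/8+o(1)}$, so the first tends to zero. With probability tending to one,
$$|\hat\tau_r^{-1}(\hat\beta_{de,r}-\beta_{0,r})|=\frac{|x^\top g|}{\|x\|_2}\le\frac{\sqrt N}{2\|x\|_2}|G|=\frac{|G|}2+o_p(1).$$
This rules out the limit $\mathcal N(0,1)$.

## References

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics 37*, 1705–1732.

Bousquet, O. and A. Elisseeff (2002). Stability and generalization. *Journal of Machine Learning Research 2*, 499–526.

Bühlmann, P. and S. van de Geer (2015). High-dimensional inference in misspecified linear models. *Electronic Journal of Statistics 9*, 1449–1473.

El Karoui, N., D. Bean, P. J. Bickel, C. Lim, and B. Yu (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences 110*, 14557–14562.

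Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Guo, X., X. Zhang, and H. Zhang. Online-forgetting process for debiased-Lasso using summary statistics. *Statistica Sinica*, doi:10.5705/ss.202024.0335, with supplement.

Han, Q. and Y. Shen (2022). Universality of regularized regression estimators in high dimensions. arXiv:2206.07936.

Han, R., L. Luo, Y. Lin, and J. Huang (2021). Online debiased lasso for streaming data. arXiv:2106.05925.

Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research 15*, 2869–2909.

Shinkyu, A. and N. Sueishi (2022). Small tuning parameter selection for the debiased Lasso. arXiv:2208.08679.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electronic Journal of Statistics 7*, 1456–1490.

van de Geer, S. and P. Bühlmann (2009). On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics 3*, 1360–1392.

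van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics 42*, 1166–1202.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Voltarelli, L. and R. I. Oliveira (2026). Debiasing the Lasso under weaker tail assumptions. arXiv:2608.04800.

Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B 76*, 217–242.
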